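# A Short Proof of the Asymptotic Expansions for Local Linear Cholesky Covariance Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** A covariance matrix that varies with a covariate can be estimated by smoothing its modified Cholesky factors. We give a short, self-contained proof of the asymptotic theory of the local linear estimator of Chen and Leng (2015). The setting is theirs: normal responses of fixed dimension, a scalar covariate on a compact interval, twice continuously differentiable components, and a bandwidth of order $n^{-1/5}$. The kernel is symmetric and Lipschitz with finite variance. Their two uniform expansions are proved, with smaller remainders, on interior compact sets, and on the whole support if the kernel has a finite third absolute moment. Their risk expansions are false as printed: the constants are incorrect and the expectations can be infinite. We prove corrected expansions, at interior points, for the Kullback-Leibler and Frobenius losses capped at any polynomial level.

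**Key words and phrases:** Convexity, covariance matrix, estimated residuals, local linear estimator, modified Cholesky decomposition.

## 1. Introduction

Covariance matrices that depend on a covariate are harder to smooth than means, because the result has to be positive definite. Yin et al. (2010) met this constraint with a locally constant estimator. Chen and Leng (2015), hereafter CL, used the unconstrained parameters of the modified Cholesky decomposition (Pourahmadi (1999)) and fitted them by local lines, treating the log variances as in Yu and Jones (2004). CL state uniform expansions for the two factors and expansions for two risks.

The estimator has three stages, each using the residuals of the one before, and the last is nonlinear. Related results cover parts of this. Fan and Yao (1998) showed that estimating the mean has no first-order effect on a residual-based variance estimator. Kong, Linton, and Xia (2010) obtained uniform Bahadur representations for local polynomial M-estimators, with observed responses and compactly supported kernels. Verzelen (2010) computed the Kullback-Leibler risk of Cholesky estimators in the absence of a covariate.

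Our proof rests on three observations.

1. The three stages solve the same estimating equation, so one convexity argument handles them all.
2. An earlier stage need not be expanded when it is plugged into a later one. It is enough that its error is $o(h)$ and that its smoother matrix has small entries. No sharp uniform rate or U-statistic projection is needed.
3. After standardization, the random part of the matrix error is a kernel average of $gg^T-I$ with $g$ standard normal. Both risks then follow from one moment identity.

The convexity device is that of Pollard (1991) and Hjort and Pollard (1993). The principle that a first-stage error is harmless when its linear effect averages out and its square is negligible is familiar from Newey (1994) and Fan and Yao (1998). The only earlier proof we know for this estimator is in the Supplementary Material of CL. We have not seen that document and use nothing from it.

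Section 2 defines the estimator and Section 3 states the results. Section 4 shows by example why the published statements need amending. Section 5 is a short discussion, and the Appendix contains three lemmas and the proofs.

## 2. Local Linear Estimation

Let $(Y_i,U_i)$, $i=1,\ldots,n$, be independent and identically distributed, with $U_i$ scalar and $Y_i\mid U_i\sim N_p(m(U_i),\Sigma(U_i))$. Write $P\Sigma P^T=D$, where $D=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2)$ and $P$ is unit lower triangular with $j$th row $(-\Phi_j^T,1,0,\ldots,0)$. Put $\nu_j=\log\sigma_j^2$, and let $\Sigma_{j-1}$ be the leading block of $\Sigma$ of order $j-1$. With $j$ understood, set
$$r_i=Y_i-m(U_i),\qquad x_i=(r_{i1},\ldots,r_{i,j-1})^T,\qquad \epsilon_{ij}=r_{ij}-x_i^T\Phi_j(U_i).$$

Let $K_h(\cdot)=K(\cdot/h)/h$ and $L_i=b_0+b_1(U_i-u)$. The estimators $\hat m_j(u)$, $\hat\Phi_j(u)$ and $\hat\nu_j(u)$ are the intercepts $b_0$ obtained by minimizing, in turn,
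$$\sum_iK_h(U_i-u)(y_{ij}-L_i)^2,\tag{2.1}$$
$$\sum_iK_h(U_i-u)(\hat r_{ij}-\hat x_i^TL_i)^2,\tag{2.2}$$
$$\sum_iK_h(U_i-u)(\hat\epsilon_{ij}^2e^{-L_i}+L_i).\tag{2.3}$$
Here $\hat r_i=Y_i-\hat m(U_i)$, the vector $\hat x_i$ holds its first $j-1$ entries, and $\hat\epsilon_{ij}=\hat r_{ij}-\hat x_i^T\hat\Phi_j(U_i)$. In (2.2), $b_0$ and $b_1$ are vectors; this stage is absent for $j=1$. Finally $\hat\sigma_j^2=e^{\hat\nu_j}$ and $\hat\Sigma^{-1}=\hat P^T\hat D^{-1}\hat P$.

So that everything is always defined, we use Moore-Penrose inverses in (2.1) and (2.2), and set $\hat\nu_j(u)=0$ if (2.3) has no unique minimizer.

## 3. Asymptotic Results

**Regularity conditions.**

(a) The density $f$ of $U_i$ is supported on a compact interval $\Omega$, where it is positive and twice continuously differentiable.

(b) $K$ is a bounded, symmetric, Lipschitz density with $\mu_2=\int t^2K(t)\,dt<\infty$.

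(c) $nh^5\to c>0$.

(d) The functions $m$, $\Phi_j$ and $\sigma_j^2>0$ are twice continuously differentiable on $\Omega$.

These are the conditions of CL, with the support read as an interval and with $\mu_2$, which appears in their statements, taken to be finite. The kernel need not have compact support.

Let $\gamma_0=\int K^2$ and $c_n=h^2+\{\log(1/h)/(nh)\}^{1/2}$. Throughout, $\Omega_0$ is any compact subset of the interior of $\Omega$, and $|\cdot|$ is the Euclidean or Frobenius norm.

**Theorem 1.** *Under* (a)–(d), *for $j=2,\ldots,p$,*
$$\hat\Phi_j(u)-\Phi_j(u)=\frac{\Sigma_{j-1}^{-1}(u)}{nf(u)}\sum_{i=1}^nK_h(U_i-u)x_i\epsilon_{ij}+\frac12\mu_2h^2\Phi_j''(u)+\mathrm{Rem}(u),\tag{3.1}$$
*where*

(i) $\sup_{\Omega_0}|\mathrm{Rem}|=o_p(h^2)$;

(ii) $\sup_{\Omega}|\mathrm{Rem}|=O_p(h^2)$ *if also* $\int|t|^3K(t)\,dt<\infty$.

**Theorem 2.** *Under* (a)–(d), *for $j=1,\ldots,p$,*
$$\hat\sigma_j^2(u)-\sigma_j^2(u)=\frac1{nf(u)}\sum_{i=1}^nK_h(U_i-u)\{\epsilon_{ij}^2-\sigma_j^2(U_i)\}+\frac12\mu_2h^2\nu_j''(u)\sigma_j^2(u)+\mathrm{Rem}(u),$$
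*where the remainder again satisfies* (i) *and* (ii).

**Remark 1.** Since $c_n\asymp h^2(\log n)^{1/2}$, both (i) and (ii) improve on the remainder $o_p(c_n)$ of CL. Their theorems assert uniformity without naming a set. Under (a)–(d) alone, (3.1) with remainder $o_p(c_n)$ can fail at an endpoint; see Study 3.

The two losses at $u$ are
$$\ell_{KL}=\mathrm{tr}(\Sigma\hat\Sigma^{-1})-\log\det(\Sigma\hat\Sigma^{-1})-p,\qquad \ell_F=|\hat\Sigma^{-1}-\Sigma^{-1}|^2.$$
Let $D_{B1}=\mathrm{diag}(\nu_1'',\ldots,\nu_p'')$.

**Theorem 3.** *Assume* (a)–(d), *and let $1\le M_n\le n^\kappa$ for some fixed $\kappa$. Uniformly in $u\in\Omega_0$, with all functions evaluated at $u$,*
$$E\min(\ell_{KL},M_n)=\frac{\mu_2^2h^4}4\,\mathrm{tr}\Big\{P''^TD^{-1}P''\Sigma+\frac12D_{B1}^2\Big\}+\frac{\gamma_0}{nhf}\,\frac{p(p+1)}2+o\Big(h^4+\frac1{nh}\Big),$$
$$\begin{aligned}E\min(\ell_F,M_n)={}&\frac{\mu_2^2h^4}4\,\big|P''^TD^{-1}P+P^TD^{-1}P''-P^TD^{-1}D_{B1}P\big|^2\\&+\frac{\gamma_0}{nhf}\big\{\mathrm{tr}(\Sigma^{-2})+(\mathrm{tr}\,\Sigma^{-1})^2\big\}+o\Big(h^4+\frac1{nh}\Big).\end{aligned}$$

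**Remark 2.** This corrects Theorem 3 of CL, which is false as printed. Their rate $h^4+1/(nh)$ stands, and the constants agree when $p=1$. For $p\ge2$ all four constants can differ (Study 1). The cap does not affect the expansions, but it cannot be dropped (Study 2).

**Remark 3.** The variance terms do not depend on the ordering of the variables. The constant $p(p+1)/2$ agrees with the parametric calculation of Verzelen (2010, Section 4.1), whose divergence is $\ell_{KL}/2$, with $nhf/\gamma_0$ as the sample size.

## 4. Analytic Studies

In each study $U_i$ is uniform on $[0,1]$ and $m=0$. None of them is used in the proofs.

**Study 1.** Take $p=2$, $D=\mathrm{diag}(1,v)$, $\Phi_2(u)=(u-1/2)^2/2$ and $u=1/2$. The coefficients of $\mu_2^2h^4/4$ (bias) and of $\gamma_0/(nhf)$ (variance) are as follows.

| | KL bias | KL variance | Frobenius bias | Frobenius variance |
|---|---|---|---|---|
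| CL | $1$ | $2+v$ | $2$ | $2+v^{-1}+2v^{-2}$ |
| Theorem 3 | $v^{-1}$ | $3$ | $2v^{-2}$ | $2+2v^{-1}+2v^{-2}$ |

The error can also be seen without asymptotics. If instead $\Phi_2\equiv0$, changing $v$ only rescales the second response. The estimator rescales with it and $\ell_{KL}$ is unchanged, whereas the formula of CL still contains $2+v$.

**Study 2.** Seifert and Gasser (1996) noted that local linear estimators can have infinite unconditional variance. Here the uncapped risks are infinite even for the normal kernel.

Take $p=1$, $\Sigma=1$ and $u=1/2$, and fix $h$ and $n\ge3$. Condition on the event, of probability $\delta^n$, that all $U_i\le\delta$. Then $U_i=\delta v_i$ with $v_i$ independent and uniform.

As $\delta\to0$ the kernel weights become equal. The $\hat r_i$ therefore tend to the least squares residuals $r_i^0$ of $y_i$ on $(1,v_i)$, which are almost surely nonzero. By convexity, the line fitted in (2.3), as a function of $v$, tends to the minimizer $a+bv$ of $\sum_i\{(r_i^0)^2e^{-a-bv_i}+a+bv_i\}$.

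Minimizing over $a$ first shows that $b$ has the sign of $\sum_i(r_i^0)^2(v_i-\bar v)$. Given the $v_i$, this sum has mean $-\sum(v_i-\bar v)^3/\sum(v_i-\bar v)^2$, so $b<0$ with positive probability. Since $\delta\hat\nu_1(1/2)\to b/2$, there is $c_0>0$ such that, unconditionally,
$$\Pr\{\hat\nu_1(1/2)\le-c_0/\delta\}\ge c_0\delta^n$$
for all small $\delta$. Both losses are at least $e^{c_0/\delta}/2$ on this event, so $E\ell_{KL}=E\ell_F=\infty$.

**Study 3.** Take $p=2$, $D=I$, $\Phi_2(u)=u^2$ and $K(t)\propto(1+t^2)^{-7/4}$. In the notation of the Appendix, the normal equations at $u=0$ are
$$G\alpha=\langle z\hat\zeta\rangle+h^2\langle zt^2\hat H\rangle.$$
By Lemma 1 and (A.5), $\langle z\hat\zeta\rangle\prec h^2$, $\langle t^2\hat H\rangle=O(1)$ and $\langle t^3\hat H\rangle\asymp h^{-1/2}$. Also $G\to(\int_0^\infty t^{k+l}K)_{k,l=0,1}$, whose inverse has nonzero off-diagonal entries.

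Hence $|\hat\Phi_2(0)-\Phi_2(0)|\asymp h^{3/2}$. The explicit terms of (3.1) are $O_p(h^2)$, so the remainder is not $o_p(c_n)$.

## 5. Discussion

Apart from moment bounds, normality enters at two points: the quadratic forms in Lemma 2 and the fourth-moment identity behind Theorem 3. We have not treated cross-validated bandwidths, growing $p$, risks at the boundary, or uncapped risks conditional on the covariates.

## Appendix: Lemmas and Proofs

Put
$$t_i=\frac{U_i-u}h,\qquad z_i=(1,t_i)^T,\qquad w_i=\frac{K(t_i)}{nh},\qquad \rho_i=1+|r_i|^2,\qquad \langle a\rangle=\sum_iw_ia_i.$$
Let $Q=D^{-1/2}P$. The vectors $g_i=Q(U_i)r_i$, with entries $\epsilon_{ij}/\sigma_j(U_i)$, are independent $N_p(0,I)$ and are independent of the covariates.

If $C_0$ is the length of $\Omega$, then $|t_i|\le C_0/h$. Define
$$\tau=\int_{|t|\le C_0/h}(1+|t|)^3K(t)\,dt,\qquad \eta(u)=\frac h{h+\mathrm{dist}(u,\partial\Omega)}.$$
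Then $\tau$ is bounded away from zero, and $h\tau\to0$ by dominated convergence.

If $K_2$ is the Lipschitz constant of $K$ and $t>0$, then $K\ge K(t)/2$ on $[t,t+K(t)/(2K_2)]$. So $t^2K(t)^2\le4K_2\mu_2$. Thus $(1+|t|)K(t)$ is bounded and, as $1/(nh)\asymp h^4$,
$$w_i(1+|t_i|)\le Ch^4.\tag{A.1}$$

**Conventions.** For random quantities, $O$ and $o$ refer to nonrandom constants and null sequences. Such bounds hold uniformly in $u\in\Omega$ and in all indices, outside an event whose probability is $O(n^{-k})$ for every $k$. Following Erdős, Knowles, and Yau (2013), $X\prec a$ means $X=O(n^\varepsilon a)$ for every $\varepsilon>0$. For example, $\rho_i\prec1$.

If the $L^q$ norms of $X$, possibly conditional, are at most $C_qa$ for every $q$, then $X\prec a$. This follows from Markov's inequality and a union bound over the indices and a grid of $u$ of polynomial size. The grid suffices because every sum to which we apply this is Lipschitz in $u$ with constant $O(n^C)$.

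We quote two classical inequalities.

* *Rosenthal (1970).* For independent centered $X_i$ and $q\ge2$, $E|\sum X_i|^q\le C_q\{(\sum EX_i^2)^{q/2}+\sum E|X_i|^q\}$.
* *Kolmogorov* (Revuz and Yor (1999, Theorem I.2.1)). If $X$ is continuous on $[0,1]$, $E|X(0)|^4\le a$ and $E|X(s)-X(s')|^4\le a|s-s'|^2$, then $E\sup|X|^4\le Ca$. This is needed only for part (ii) of Theorems 1 and 2.

**Lemma 1.** *Let $\varphi_i=\varphi(U_i,r_i)$ with $|\varphi_i|\le C\rho_i$, and let $\chi_i=\chi_n(u,U_i)$ be Lipschitz in $u$ with constant $O(n^C)$. Put $W=\langle\chi\varphi\rangle-E\langle\chi\varphi\rangle$. If $|\chi_i|\le C(1+|t_i|)$, then $E|W|^q\le C_qh^{2q}$ for all $q\ge2$, and $W\prec h^2$. If $|\chi_i|\le C(1+|t_i|)^3$, then $W\prec h^{1/2}$.*

**Proof.** Suppose $|w_i\chi_i|\le a_1$ and $E\langle|\chi|\rangle\le a_2$, with $a_1\le a_2$. For $q\ge2$,
$$\sum_iE|w_i\chi_i\varphi_i|^q\le C_qa_1^{q-1}a_2\le C_q(a_1a_2)^{q/2}.$$
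Rosenthal's inequality then bounds the $L^q$ norm of $W$ by $C_q(a_1a_2)^{1/2}$. By (A.1) we may take $(a_1,a_2)=(Ch^4,C)$ in the first case and $(Ch^2,C/h)$ in the second. ∎

In particular,
$$\langle(1+t^2)\rho\rangle=O(1),\qquad\langle(1+|t|)^3\rho\rangle=O(\tau).\tag{A.2}$$
If $E(\varphi_i\mid U_i)=0$ and $\psi$ is Lipschitz, the choice $\chi_i=\{\psi(U_i)-\psi(u)\}/h$ gives
$$\langle\psi(U)\varphi\rangle=\psi(u)\langle\varphi\rangle+o(h^2).\tag{A.3}$$

**Lemma 2.** *Let $U_1,\ldots,U_n$ be measurable with respect to a $\sigma$-field $\mathcal F$. Let $\xi$ be a standard normal vector, independent of $\mathcal F$, of length between $n$ and $pn$. Let $d=b+A\xi\in\mathbb R^n$, with $b$ and $A$ being $\mathcal F$-measurable. If $d_i\prec h$ and $A_{ik}\prec h^4$, then $\sum_{i\le n}w_iz_i\xi_id_i\prec h^3$.*

**Proof.** Condition on $\mathcal F$. The rows of $A$ have norm $\prec n^{1/2}h^4\asymp h^{3/2}$. Hence $(A\xi)_i\prec h^{3/2}$, and so $b_i\prec h$.

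Let $a_i$ be $w_i$ or $w_it_i$. By (A.1) and (A.2), $\sum|a_i|=O(1)$ and $\sum a_i^2=O(h^4)$. The sum to be bounded is
$$\sum_ia_ib_i\xi_i+\xi^T\tilde A\xi,$$
where $\tilde A$ has rows $a_iA_{i\cdot}$ for $i\le n$ and zero rows otherwise.

The first term is centered normal with standard deviation $\prec h^2\cdot h$. The second has mean $\sum a_iA_{ii}\prec h^4$. After centering it equals $\sum\theta_k(\tilde\xi_k^2-1)$, where the $\theta_k$ are the eigenvalues of $(\tilde A+\tilde A^T)/2$ and $\tilde\xi$ is standard normal. By Rosenthal's inequality its $L^q$ norm is at most $C_q|\tilde A|\prec h^2\cdot h^{3/2}$. ∎

We now write the three fits in one form. Each estimates a function $\beta$, and has a curvature $H_i$, a score $\zeta_i$ and a function $\lambda$.

| Fit | $\beta$ | $H_i$ | $\zeta_i$ | $J$ | $\lambda(s)$ |
|---|---|---|---|---|---|
| (2.1) | $m_j$ | $1$ | $r_{ij}$ | $1$ | $s$ |
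| (2.2) | $\Phi_j$ | $x_ix_i^T$ | $x_i\{r_{ij}-x_i^T\Phi_j(U_i)\}$ | $\Sigma_{j-1}$ | $s$ |
| (2.3) | $\nu_j$ | $\epsilon_{ij}^2/\sigma_j^2(U_i)$ | $H_i-1$ | $1$ | $1-e^{-s}$ |

In every row $E(H_i\mid U_i)=J(U_i)$ and $E(\zeta_i\mid U_i)=0$. Define $\hat H_i$ and $\hat\zeta_i$ by substituting $\hat r_i$ for $r_i$ in the second row and $\hat\epsilon_{ij}$ for $\epsilon_{ij}$ in the third. The first row is left unchanged.

Parametrize the line by $\alpha_0=b_0-\beta(u)$ and $\alpha_1=h\{b_1-\beta'(u)\}$, and put
$$R_i=\beta(U_i)-\beta(u)-\beta'(u)(U_i-u),\qquad s_i=L_i-\beta(U_i)=\alpha_0+\alpha_1t_i-R_i.$$
Note that $|R_i|\le Ch^2t_i^2$. Each criterion is convex in $\alpha=(\alpha_0,\alpha_1)$. Its gradient is a positive multiple of
$$\Psi(\alpha)=\big\langle z\otimes\{\hat H\lambda(s)-\hat\zeta\}\big\rangle.\tag{A.4}$$

**Lemma 3.** *Suppose that, for one of the three fits,*
$$\hat H_i-H_i=o(h)\rho_i,\qquad\langle z\otimes(\hat\zeta-\zeta)\rangle=o(h^2).\tag{A.5}$$
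*Then, outside an exceptional event as in the conventions, the minimizer $\alpha$ exists and is unique for all $u$, and $\alpha=o(h)$ on $\Omega$. Moreover,*
$$\alpha_0-\{f(u)J(u)\}^{-1}\langle\zeta\rangle-\tfrac12\mu_2h^2\beta''(u)$$
*is $o(h^2)$ on $\Omega_0$. If $\int|t|^3K<\infty$, its supremum over $\Omega$ is $O_p(h^2)$.*

**Proof.** Let $G_k=\langle t^k\hat H\rangle$, $G=\langle zz^T\otimes\hat H\rangle$ and $Z=\langle z\otimes\zeta\rangle$. By Lemma 1, $Z\prec h^2$. By Lemma 1, (A.2) and (A.5), $G_k$ equals
$$\int_{(\Omega-u)/h}t^kK(t)\,(fJ)(u+ht)\,dt$$
up to $o(h)$ for $k=0,1$, and up to $o(1)$ for $k=2$.

Fix $t_0$ with $\int_0^{t_0}K>0$. For large $n$ the range of integration contains $[0,t_0]$ or $[-t_0,0]$, so $G\succeq c_1I$ for a constant $c_1>0$.

The integral of $(1+|t|)K$ outside that range is at most $\eta\int(1+|t|)^2K$, and $h\le C\eta$. Since $K$ is symmetric and $fJ$ is Lipschitz,
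$$G_0=fJ+O(\eta),\quad G_1=O(\eta)\quad\text{on }\Omega;\qquad G_2=\mu_2fJ+o(1)\quad\text{on }\Omega_0.\tag{A.6}$$

*Location of the minimizer.* On the ball $|\alpha|\le h$ the $s_i$ are bounded. So $\lambda'(s_i)$ is bounded below, and the derivative of $\Psi$ is $\succeq c_2I$ there for some $c_2>0$. By (A.2) and (A.5),
$$|\Psi(0)|\le C(|Z|+h^2\tau)=o(h).$$
On the ball, $\alpha^T\Psi(\alpha)\ge c_2|\alpha|^2-|\Psi(0)||\alpha|$, which is positive once $|\alpha|>|\Psi(0)|/c_2$. The convex criterion therefore has a unique minimizer, and it satisfies
$$|\alpha|\le C(|Z|+h^2\tau)=o(h).\tag{A.7}$$

*Expansion.* We have $\lambda(s_i)=s_i+O(|s_i|^2)$. As $h|t_i|\le C_0$, (A.2) gives
$$\langle\rho|s|^2\rangle=O(|\alpha|^2+h^3\tau)=o(h^2).$$
The first block of $\Psi(\alpha)=0$ thus reads $G_0\alpha_0+G_1\alpha_1=\langle\zeta\rangle+\langle\hat HR\rangle+o(h^2)$. By (A.6),
$$fJ\alpha_0=\langle\zeta\rangle+\langle\hat HR\rangle+O(\eta|\alpha|)+o(h^2).\tag{A.8}$$

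Let $\omega$ be the modulus of continuity of $\beta''$. Considering $|U_i-u|\le\delta$ and $|U_i-u|>\delta$ separately,
$$|R_i-\tfrac12h^2t_i^2\beta''(u)|\le h^2t_i^2\{\omega(\delta)+Ch|t_i|/\delta\}.$$
With $\delta=(h\tau)^{1/2}$, (A.2) yields $\langle\hat HR\rangle=\frac12h^2G_2\beta''(u)+o(h^2)$. On $\Omega_0$ we have $\eta=O(h)$, so (A.6)–(A.8) give the interior expansion.

*The whole support.* Let $\int|t|^3K<\infty$, so that $\tau=O(1)$. By (A.7) and (A.8) the remainder is $O(\eta|Z|+h^2)$. It remains to show that $\sup_\Omega\eta|Z|=O_p(h^2)$.

For $|\delta|\le1$, let $k_\delta(t)$ be the norm of the increment of $K(t)(1,t)^T$ from $t$ to $t+\delta$. Then
$$k_\delta\le C\min\{1,|\delta|(1+|t|)\},\qquad\int(1+|t|)^2k_\delta\le C.$$
Hence $\int k_\delta^2\le C|\delta|$ and $\int k_\delta^4\le C\delta^2$. Rosenthal's inequality gives $E|Z(u-h\delta)-Z(u)|^4\le Ch^8\delta^2$, and Lemma 1 gives $E|Z(u)|^4\le Ch^8$.

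By Kolmogorov's inequality, $E\sup|Z|^4\le Ch^8$ on any subinterval of length $h$. Cover each half of $\Omega$ by consecutive such intervals, starting from its endpoint. On the $l$th of them $\eta\le1/l$, so
$$E\sup_\Omega\eta^4|Z|^4\le Ch^8\sum_ll^{-4}.\qquad∎$$

**Proof of Theorems 1 and 2.** We verify (A.5) for the three fits in turn.

*The mean.* Here (A.5) is trivial, so $e_i=\hat m(U_i)-m(U_i)=o(h)$. Also $\hat m_j(U_i)=\sum_kS_{ik}y_{kj}$, where $S_{ik}=(1,0)G^{-1}z_kw_k$ is evaluated at $u=U_i$. The matrix $S$ depends only on the covariates, and $S_{ik}=O(h^4)$ by (A.1).

*The autoregressive coefficients.* Since $\hat r_i=r_i-e_i$, we have $\hat H_i-H_i=o(h)\rho_i$.

Each entry of $\zeta_i$ is a quadratic form in $r_i=Q^{-1}(U_i)g_i$, and the corresponding entry of $\hat\zeta_i$ is the same form at $r_i-e_i$. Their difference is $o(h^2)$ plus a fixed number of terms $\psi(U_i)g_{ik}e_{il}$ with $\psi$ bounded.

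Given the covariates, $\psi(U_i)e_{il}$ is affine in $(g_1,\ldots,g_n)$ with linear coefficients $O(h^4)$. Lemma 2 applies to each term, with $\xi$ listing $g_{1k},\ldots,g_{nk}$ first. Thus (A.5) holds. Lemma 3 gives Theorem 1, together with $\hat\Phi_j-\Phi_j=o(h)$ on $\Omega$.

*The innovation variances.* By the two preceding steps, $d_i=\hat\epsilon_{ij}-\epsilon_{ij}=o(h)(1+|r_i|)$. Therefore
$$\hat H_i-H_i=\hat\zeta_i-\zeta_i=\frac{2g_{ij}d_i}{\sigma_j(U_i)}+o(h^2)\rho_i=o(h)\rho_i.$$
By (A.2), only the term in $g_{ij}d_i$ needs further attention.

Let $\mathcal F$ be generated by the covariates and the first $j-1$ coordinates of all responses. As vectors in $\mathbb R^n$, $\hat\epsilon_{\cdot j}=(I-V)(I-S)y_{\cdot j}$. Here $V=0$ if $j=1$, and otherwise
$$V_{ik}=\hat x_i^T(I,0)G^{-1}(z_k\otimes\hat x_k)w_k,$$
with the matrix $G$ of (2.2), evaluated at $u=U_i$. By (A.1) and (A.2), $V_{ik}\prec h^4$ and $\sum_k|V_{ik}|\prec1$.

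Both $V$ and $y_{\cdot j}-\epsilon_{\cdot j}$ are $\mathcal F$-measurable. Hence
$$d=b+(VS-V-S)\epsilon_{\cdot j},$$
with $b$ being $\mathcal F$-measurable and the matrix having entries $\prec h^4$. Lemma 2, with $\xi=g_{\cdot j}$ and $d_i/\sigma_j(U_i)$ in place of $d_i$, completes the verification of (A.5).

Lemma 3 now expands $\alpha_0=\hat\nu_j-\nu_j$. As $\alpha_0=o(h)$, we have $\hat\sigma_j^2-\sigma_j^2=\sigma_j^2\alpha_0+o(h^2)$. By (A.3), $\sigma_j^2(u)\langle\zeta\rangle=\langle\epsilon_j^2-\sigma_j^2(U)\rangle+o(h^2)$. This proves Theorem 2. ∎

**Proof of Theorem 3.** Let $u\in\Omega_0$ and $X=Q^{-T}\hat\Sigma^{-1}Q^{-1}-I$. Since $\Sigma^{-1}=Q^TQ$, for small $X$,
$$\ell_{KL}=\mathrm{tr}X-\log\det(I+X)=\tfrac12|X|^2+O(|X|^3),\qquad\ell_F=|Q^TXQ|^2.\tag{A.9}$$
Put $\Lambda=D^{-1/2}(\hat P-P)Q^{-1}$ and $\Delta=\mathrm{diag}(\hat\nu_j-\nu_j)$. Both are $o(h)$, and $I+X=(I+\Lambda)^Te^{-\Delta}(I+\Lambda)$. So $X=\Lambda+\Lambda^T-\Delta+o(h^2)$.

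The matrix $\Lambda$ is strictly lower triangular. The first $j-1$ entries of its $j$th row form the vector $-\sigma_j^{-1}Q_{j-1}^{-T}(\hat\Phi_j-\Phi_j)$, where $Q_{j-1}$ is the leading block of $Q$ and $\Sigma_{j-1}^{-1}=Q_{j-1}^TQ_{j-1}$.

By Lemma 3, the random term of this vector is $-f^{-1}\sigma_j^{-1}Q_{j-1}\langle x\epsilon_j\rangle$. By (A.3), its $l$th entry is $-f^{-1}\sum_iw_ig_{ij}g_{il}+o(h^2)$. The random term of $\Delta_{jj}$ is $f^{-1}\sum_iw_i(g_{ij}^2-1)$. Adding the bias terms gives $X=X_0+o(h^2)$, where
$$X_0=\tfrac12\mu_2h^2B-f^{-1}\langle gg^T-I\rangle,\qquad B=\Gamma+\Gamma^T-D_{B1},\qquad\Gamma=D^{-1/2}P''Q^{-1}.$$

By Lemma 1, $X_0\prec h^2$ and $E|X_0|^4=O(h^8)$. Outside the exceptional event the cap is inactive, and replacing the losses (A.9) by $\frac12|X_0|^2$ and $|Q^TX_0Q|^2$ costs $o(h^2)(|X_0|+h^2)$. This cost has mean $o(h^4)$.

The exceptional event itself contributes $o(h^4)$. For the capped losses this holds because $M_n\le n^\kappa$, and for the quadratic forms it follows from the Cauchy-Schwarz inequality.

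It remains to compute two expectations. If $y\sim N_p(0,\Theta)$, then
$$E|yy^T-\Theta|^2=\mathrm{tr}(\Theta^2)+(\mathrm{tr}\,\Theta)^2.$$
Also $E\sum_iw_i^2=\{\gamma_0f+o(1)\}/(nh)$. The $g_i$ are independent of one another and of the weights. So, for $F=I$ or $F=Q$, and $\Theta=F^TF$,
$$E|F^TX_0F|^2=\frac{\mu_2^2h^4}4|F^TBF|^2+\frac{\gamma_0+o(1)}{nhf}\{\mathrm{tr}(\Theta^2)+(\mathrm{tr}\,\Theta)^2\}.$$

For $F=I$, the matrix $\Gamma$ is strictly lower triangular, so
$$|B|^2=2\,\mathrm{tr}(P''^TD^{-1}P''\Sigma)+\mathrm{tr}(D_{B1}^2).$$
Halving the expectation gives the Kullback-Leibler expansion.

For $F=Q$, we have $\Theta=\Sigma^{-1}$ and
$$Q^TBQ=P''^TD^{-1}P+P^TD^{-1}P''-P^TD^{-1}D_{B1}P,$$
which gives the Frobenius expansion. ∎
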